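\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OCE}{\mathsf{OCE}}
\newcommand{\CVaR}{\mathsf{CVaR}}
\newcommand{\MV}{\mathsf{MV}}
\newcommand{\Aut}{\mathcal{A}}

\title{Exact Risk Evaluation for Independent Rewards:\\ A Decidability Dichotomy for Optimized Certainty Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted planning is undecidable in partially observable and robust decision processes, and the proofs rely on a player who chooses a sequence of actions. We remove the players, the hidden state, and the dependence between rewards, and ask which risk measures can then be evaluated exactly. We consider optimized certainty equivalents (OCEs), a family of law-invariant risk measures that contains the expected value, mean-variance, and conditional value-at-risk (CVaR). First, we show that for every rational discount factor $\gamma<1/2$ and every rational level $\alpha\in(0,1)$, it is undecidable whether the $\CVaR_\alpha$ of a discounted sum of \emph{i.i.d.}\ rewards is positive, and whether it is nonnegative. The input is one rational probability vector on a fixed finite set. For rational $\gamma\in[1/2,1)$, the same holds if the reward is drawn once every $k$ steps, where $\gamma^k<1/2$. Second, we classify all OCEs whose concave utility is piecewise polynomial with rational data. If the utility is a polynomial or the OCE is the expected value, exact evaluation takes polynomial time on all finite Markov chains. In every other case it is undecidable, already for the independent rewards above. For example, mean-variance is easy and monotone mean-variance is undecidable. Third, we settle the non-strict threshold problem for discounted CVaR in robust POMDPs, left open by Latha, Reji, \v{Z}ikeli\'c, and Krishna, and we show that all of their discounted threshold problems reduce to the i.i.d.\ one.
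\end{abstract}

\section{Introduction}

Robust partially observable Markov decision processes (RPOMDPs) combine three difficulties: an agent makes decisions, an adversary chooses the transition probabilities, and the state is hidden. Latha, Reji, \v{Z}ikeli\'c, and Krishna~\cite{LRZK} recently studied the complexity of these models under \emph{law-invariant risk measures}, which depend only on the distribution of the return. For discounted rewards, they prove that the strict threshold problem for conditional value-at-risk (CVaR) is undecidable under partial observation, and they leave the non-strict problem open. Their reduction, like the one of Madani, Hanks, and Condon~\cite{MHC} for the expected value, lets the agent spell a word that a probabilistic automaton reads in a hidden state.

For the expected value, it is the model that causes undecidability, since the problem is easy under full observation. For other risk measures there is a question that comes before any planning: \emph{can the risk measure be evaluated at all?} The simplest test case is
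\[
X=\sum_{t\ge0}\gamma^t r_t,
\]
where $r_0,r_1,\dots$ are independent draws from one finitely supported distribution, which we call a \emph{lottery}. This is the present value of a stream of i.i.d.\ payments. All of its moments are rational and easy to compute.

We show that comparing $\CVaR_\alpha(X)$ with $0$ is undecidable for every rational $\gamma<1/2$, and we determine how far the phenomenon extends. Our setting is the family of \emph{optimized certainty equivalents} (OCEs)~\cite{BT},
\[
\OCE_u(X)=\sup_{\eta\in\R}\ \bigl\{\eta+\E\,u(X-\eta)\bigr\},
\]
where $u$ is a concave utility. The four risk measures of~\cite{LRZK} have this form (entropic risk in its risk-averse range), and three of them have piecewise polynomial utilities. For all such utilities with rational data, we prove a dichotomy. Apart from the case where $\OCE_u$ collapses to the expected value, \emph{a single breakpoint of $u$ makes exact evaluation undecidable}, however smooth $u$ is at that point. Without a breakpoint, evaluation takes polynomial time. Table~\ref{tab:results} lists the results.

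The proof has two ideas. The first replaces the player by the optimal value of $\eta$, which for CVaR is the $\alpha$-quantile. We force the digits of this number to list the configurations of a computation. To keep the risk value rational, each nonzero digit cancels in advance the contribution of the next one. The second idea replaces the hidden state by coincidences between sums of rewards. We design the rewards so that the different ways of reaching the same partial sum are the paths of a prescribed weighted automaton.

Our contributions are the following.
\begin{enumerate}
\item \emph{Simulation by i.i.d.\ rewards.} For rational $\gamma<1/2$ and each utility on the hard side of the dichotomy, we turn any program into a lottery whose risk value is positive, negative, or zero according as the program accepts, rejects, or runs forever (Theorem~\ref{thm:sim}).
\item \emph{A dichotomy.} For each rational piecewise polynomial utility and each rational $\gamma\in(0,1)$, exact evaluation on Markov chains is either polynomial-time or undecidable (Theorem~\ref{thm:dich}). Hardness holds for i.i.d.\ rewards if $\gamma<1/2$, and for a lottery paid at regular intervals otherwise.
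\item \emph{Consequences for robust models.} For discounted CVaR, the strict threshold problem is $\Sigma^0_1$-complete and the non-strict one is $\Pi^0_1$-complete in all models of~\cite{LRZK}, with full or partial observation (Corollary~\ref{cor:robust}).
\end{enumerate}
These results concern exact comparison. The values can still be approximated to any precision.

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$. Words are over the alphabet $\{0,1\}$, their positions start at $0$, and $w_{<n}$ is the prefix of $w$ of length $n$. The notation $\E[Y;B]$ means $\E[Y\ind_B]$. A \emph{program} is a Turing machine run on the empty input; it accepts, rejects, or runs forever. The classes $\Sigma^0_1$ and $\Pi^0_1$ consist of the recursively enumerable problems and their complements. Completeness refers to computable many-one reductions.

\subsection{Markov Chains and Lotteries}

A \emph{Markov chain} has finitely many states, an initial state, rational transition probabilities, and a rational reward on each transition. Its \emph{return} is $X=\sum_{t\ge0}\gamma^tr_t$, where $r_t$ is the reward at step $t$ and $\gamma\in(0,1)$ is rational. In the terminology of~\cite{LRZK}, it is a fully observable RPOMDP with one action and singleton uncertainty sets.

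A \emph{lottery} on a finite set $R\subseteq\Q$ is a probability distribution $\pi$ on $R$. Lotteries given as input have rational probabilities. The return of $\pi$ is the return of i.i.d.\ rewards with law $\pi$. This is a Markov chain with state set $R$ in which all rows equal $\pi$. Since $X=r_0+\gamma X'$, where $X'$ is a copy of $X$ independent of $r_0$,
\begin{equation}\label{eq:moments}
(1-\gamma^i)\,\E X^i=\sum_{j<i}\binom ij\gamma^j\,\E r_0^{\,i-j}\;\E X^j\qquad(i\ge1).
\end{equation}
So the first $D$ moments of $X$ are rational polynomials in the first $D$ moments of $\pi$.

\subsection{Functionals and Weighted Automata}

Fix $D\ge1$. Let $V$ be the space of linear functionals on the real polynomials of degree at most $D$. The coordinates of $\nu\in V$ are $\nu[1],\nu[x],\dots,\nu[x^D]$, and $\|\nu\|$ is their largest absolute value. We use $V$ to record the first moments of a part of a distribution.

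Given $\ell>0$ and $\rho\in(0,1)$, we assign to a finite or infinite word $v$ a number $y(v)$, and to a finite word $v$ a linear map $T_v\colon V\to V$:
\[
y(v)=\ell\sum_n v_n\rho^n,\qquad (T_v\nu)[f]=\nu\bigl[f\bigl(y(v)+\rho^{|v|}x\bigr)\bigr].
\]
The maps $T_v$ are invertible and uniformly bounded, and $T_{vv'}=T_vT_{v'}$.

An \emph{$N$-state automaton} $\Aut$ consists of rational $N\times N$ matrices $M_0,M_1$ of \emph{transition weights} and rational \emph{final weights} $\xi_1,\dots,\xi_N\in V$. Its output on a word $v$ of length $n$ is
\[
\Aut(v)=\sum_{i}\bigl(M_{v_0}\cdots M_{v_{n-1}}\bigr)_{1,i}\;\xi_i .
\]
It is \emph{$(p,\varepsilon)$-small} if all transition weights have absolute value at most $p/N$ and all final weights have norm at most $\varepsilon$.

\section{Optimized Certainty Equivalents}

\begin{definition}[Utility]
A \emph{utility} is a concave function $u\colon\R\to\R$ with $u(0)=0$ and $u(x)\le x$ for all $x$. It is \emph{rational piecewise polynomial} if finitely many rational points cut $\R$ into intervals on each of which $u$ is a polynomial with rational coefficients. A \emph{breakpoint} is a point where the two adjacent polynomials differ. The utility is \emph{degenerate} if $u(x)=x$ for all $x\le0$ or for all $x\ge0$.
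\end{definition}

We do not require $u$ to be nondecreasing, so that mean-variance is included. Throughout, $u'$ denotes the left derivative. If $u$ is not degenerate, concavity gives $u'(x)>1$ for all sufficiently negative $x$ and $u'(x)<1$ for all sufficiently large $x$. The value $\OCE_u(X)$ depends only on the law of $X$, and $\OCE_u(X+c)=\OCE_u(X)+c$ for constants $c$.

\paragraph{Examples.} Let $\lambda>0$ and $\alpha\in(0,1)$ be rational.
\begin{itemize}
\item \emph{Expected value:} $u(x)=x$.
\item \emph{Mean-variance} $\MV_\lambda$: $u(x)=x-\lambda x^2$.
\item \emph{Conditional value-at-risk} $\CVaR_\alpha$~\cite{RU}: $u(x)=\min\{x,0\}/\alpha$.
\item \emph{Monotone mean-variance}~\cite{MMRT,BT}: $u(x)=x-\lambda x^2$ for $x\le 1/(2\lambda)$, and $u(x)=1/(4\lambda)$ for larger $x$.
\item \emph{Entropic risk} with $\theta<0$: $u(x)=(e^{\theta x}-1)/\theta$. This utility is not piecewise polynomial, and our dichotomy does not cover it.
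\end{itemize}

\paragraph{Threshold problems.} Fix $u$ and $\gamma$. The input is a Markov chain or a lottery with return $X$, together with a rational $c$.
\begin{itemize}
\item \textbf{Non-strict threshold problem:} is $\OCE_u(X)\ge c$?
\item \textbf{Strict threshold problem:} is $\OCE_u(X)>c$?
\end{itemize}

\section{From Programs to Lotteries}
\label{sec:sim}

The reduction passes through Collatz systems and weighted automata. We state one lemma for each step and then combine them. The lemmas are proved in Appendix~\ref{app:sim}.

\subsection{From Programs to Collatz Systems}

We use Conway's encoding of a computation by the iterates of a map that is affine on residue classes~\cite{Conway}. We need the map to grow as fast as we wish while the modulus stays fixed.

\begin{definition}[Collatz system]
A \emph{Collatz system of modulus $m$} is a pair of maps $g\colon\N\to\N$ and $\chi\colon\N\to\{-1,0,1\}$ such that $g(n)>n$, $\chi(n+m)=\chi(n)$, and
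\[
g(mt+i)=g(i)+g_i\,t\qquad(0\le i<m,\ t\in\N)
\]
for some integers $g_i$. It is \emph{$K$-fast} if $g(i)\ge K$ and $g_i\ge K$ for all $i<m$. Its \emph{orbit} is given by $n_0=0$ and $n_{k+1}=g(n_k)$. Its \emph{orbit word} is the infinite word with ones exactly at $n_0,n_1,\dots$. For $\rho\in(0,1)$, its \emph{signal} is
\[
S_\rho=\sum_{k\ge0}\chi(n_k)\,\rho^{n_{k+1}}.
\]
\end{definition}

\begin{lemma}[Encoding]\label{lem:collatz}
There is $m\ge2$ such that, from any $K\ge1$ and any program, one can compute a $K$-fast Collatz system of modulus $m$ with the following property. For every $\rho\in(0,1)$, the signal $S_\rho$ is positive if the program accepts, negative if it rejects, and zero if it runs forever.
\end{lemma}

\subsection{From Automata to Lotteries}

Let $\gamma<1/2$, so that $\gamma/(1-\gamma)<1$. Take rationals $\beta,\kappa\in(0,1)$ with
\begin{equation}\label{eq:gap}
(1+\kappa)\frac{\gamma}{1-\gamma}<(1-\kappa)\beta,\qquad(1+\kappa)\beta<1-\kappa .
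\end{equation}
If all nonzero rewards lie in $[1-\kappa,1+\kappa]$, then the support of the return has a gap around each point $\beta\gamma^s$. We group the rewards into short intervals whose mutual distances fall into these gaps.

\begin{definition}[Lottery construction]\label{def:lottery}
Given $N,D\ge1$, choose $L$ with $4\gamma^L\le\kappa$. Put $e_i=\beta\gamma^{iL}$ and $\omega=\kappa e_{2N+4}/4$, and choose $h$ with $\rho:=\gamma^h\le\omega$.
\begin{itemize}
\item \emph{Slots.} For $1\le j\le2N$ and $1\le a\le4$, \emph{slot $(j,a)$} is the closed interval of radius $\omega$ around $1-e_j-e_{2N+a}$. The \emph{top slot} is the closed interval of radius $\omega$ around $1$.
\item \emph{Anchors.} Let $H_j$ be the centre of slot $(j,2)$, let $H=H_1$, and let $\ell=e_{2N+2}-e_{2N+4}$. Thus $H_j+\ell$ is the centre of slot $(j,4)$.
\item \emph{Free rewards.} Each slot $(j,1)$, each slot $(j,3)$, and the top slot contains $D+1$ free rewards, namely its centre plus $i\omega/D$ for $0\le i\le D$.
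\item \emph{Wires.} For $1\le j,j'\le 2N$ and $d\in\{0,1\}$, there is a wire $r_{j,d,j'}=H_j+\ell d-\rho H_{j'}$.
\end{itemize}
The set $R$ consists of $0$, the free rewards, and the wires. For $q\in[0,1]$, the \emph{base lottery} $\pi_q$ gives probability $q$ to $0$ and divides the rest equally among the free rewards.
\end{definition}

For a lottery $\pi$ on $R$ with return $X$ and an infinite word $w$, define $\nu_\pi(w)\in V$ by
\[
\nu_\pi(w)[f]=\E\bigl[f(X-H);\ X\le H+y(w)\bigr].
\]
These are the moments of the part of the law to the left of the point encoded by $w$.

\begin{lemma}[Realization]\label{lem:real}
All nonzero elements of $R$ and all points $H+y(w)$ lie in $[1-\kappa,1+\kappa]$. There are $C,\delta\in V$, whose coordinates are rational polynomials in $q$, with the following properties.
\begin{enumerate}
\item[(a)] $\nu_{\pi_q}(100\cdots)=C+\delta$ for all $q\in[0,1]$.
\item[(b)] For every compact interval $I\subseteq(0,1)$ there is a rational $\varepsilon\in(0,1)$ such that the following holds. From rationals $q\in I$ and $p\in(0,\varepsilon]$ and a $(p,\varepsilon)$-small $N$-state automaton $\Aut$, one can compute a rational lottery $\pi$ on $R$ that has $\pi(0)=q$, has the same first $D$ moments as $\pi_q$, and satisfies, for all infinite words $w$,
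\begin{equation}\label{eq:real}
\nu_\pi(w)=C+\sum_{n\,:\,w_n=1}T_{w_{<n}}\bigl(p^n\delta+\Aut(w_{<n})\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

The wires act as transitions because $H_j+y(dw)-r_{j,d,j'}=\rho\,(H_{j'}+y(w))$. After this wire is drawn, the comparison of the return with the point of $dw$ at anchor $j$ turns into a comparison with the point of $w$ at anchor $j'$. Every other reward either settles the comparison or leaves a remainder in a gap. The probabilities of the free rewards absorb these side effects, by a triangular linear system.

\subsection{From Collatz Systems to Automata}

The terms $p^n\delta$ in~\eqref{eq:real} cannot be avoided, since moving to the right passes over probability mass. Along an orbit word, however, a one at position $n$ is followed by a one at position $g(n)$. The automaton can therefore subtract at position $n$ what position $g(n)$ is going to add. It can also supply in advance the next increment of any polynomial in $y(w)$.

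\begin{lemma}[Prediction]\label{lem:pred}
For all $m\ge2$ and $D\ge1$ there is $N$ with the following property. Fix rationals $\ell,\varepsilon>0$ and $\rho,p\in(0,1)$, rational $\delta,U,\zeta\in V$ with $\|\zeta\|\le\varepsilon/2$, and a map $\Phi\colon\R\to V$ whose coordinates are rational polynomials of degree at most $D$. Then there is $K$ such that, from every $K$-fast Collatz system of modulus $m$, one can compute a $(p,\varepsilon)$-small $N$-state automaton $\Aut$ for which the orbit word $w$ satisfies
\begin{equation}\label{eq:pred}
\sum_{n\,:\,w_n=1}T_{w_{<n}}\bigl(p^n\delta+\Aut(w_{<n})\bigr)=\delta+\zeta+\Phi(y(w))-\Phi(\ell)+S_\rho\,U .
\end{equation}
\end{lemma}

It is essential that $N$ depends only on $m$ and $D$. The geometry of the lottery depends on $N$, the admissible weights depend on the geometry, and $K$ is chosen last.

\subsection{The Simulation Theorem}

\begin{theorem}[Simulation]\label{thm:sim}
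Let $u$ be a rational piecewise polynomial utility that has a breakpoint and is not degenerate, and let $\gamma\in(0,1/2)$ be rational. There are a finite set $R^*\subseteq\Q$ and a computable map from programs to rational lotteries on $R^*$ such that the return $X$ of the lottery satisfies
\[
\OCE_u(X)\ \begin{cases}>0&\text{if the program accepts,}\\<0&\text{if the program rejects,}\\=0&\text{if the program runs forever.}\end{cases}
\]
\end{theorem}

\begin{proof}
All choices in Steps 1 to 4 depend only on $u$ and $\gamma$.

\medskip\noindent\emph{Step 1: placing the breakpoints.}
Let $D\ge1$ bound the degrees of the pieces of $u$, and let $b$ be the largest breakpoint. Let $u_-$ and $u_+$ be the pieces immediately to the left and right of $b$, and let $u_0$ be the leftmost piece. Fix a rational $\beta\in(\gamma/(1-\gamma),1)$. As $u$ is not degenerate, there is a rational $\sigma>0$ such that $b-\sigma(1-\beta)/2$ is smaller than all breakpoints and
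\begin{equation}\label{eq:slopes}
u'\bigl(b-\sigma(1-\beta)/2\bigr)>1>u'\bigl(b+\sigma\gamma/2\bigr).
\end{equation}
Take a rational $\kappa>0$ so small that~\eqref{eq:gap} holds, $\kappa\le(1-\beta)/2$, $\frac{1-\kappa}{1-\gamma}-1-\kappa\ge\gamma/2$, and $[b-2\sigma\kappa,b)$ contains no breakpoint. Take $m$ from Lemma~\ref{lem:collatz} and $N$ from Lemma~\ref{lem:pred}, and apply Definition~\ref{def:lottery}.

Let $X$ be the return of any lottery on $R$. Let $z\in[1-\kappa,1+\kappa]$ and $Z=b+\sigma(X-z)$. If $r_0=0$, then $X<\beta$ by~\eqref{eq:gap}, so $X-z\le-(1-\beta)/2$ and $Z$ lies to the left of all breakpoints. If $r_0\ne0$, then $Z\ge b-2\sigma\kappa$. Hence, on every play,
\begin{equation}\label{eq:pieces}
u(Z)=u_+(Z)+(u_0-u_-)(Z)\,\ind_{r_0=0}+(u_--u_+)(Z)\,\ind_{X\le z}.
\end{equation}
The same identity holds for $u'$, with the three polynomials replaced by their derivatives.

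\medskip\noindent\emph{Step 2: a test for optimality.}
The substitution $\eta=\sigma z-b$ gives
\[
\OCE_u(\sigma X)=\sup_{z\in\R}F(z),\qquad F(z)=\sigma z-b+\E\,u\bigl(b+\sigma(X-z)\bigr).
\]
Suppose that the lottery $\pi$ has $\pi(0)=q$ and the same first $D$ moments as $\pi_q$. Define
\begin{align*}
\Pi(t)&=\sigma(H+t)-b+\E\,u_+\bigl(b+\sigma(X-H-t)\bigr)+q\,\E\,(u_0-u_-)\bigl(b+\sigma(\gamma X-H-t)\bigr),\\
\psi(x)&=(u_--u_+)(b+\sigma x),\qquad(\Theta\nu)(t)=\nu[\psi(x-t)]\quad(\nu\in V).
\end{align*}
By~\eqref{eq:moments}, the polynomial $\Pi$ depends on $\pi$ only through $q$, and its coefficients are rational polynomials in $q$. For an infinite word $w$, put $G_w=\Pi+\Theta\nu_\pi(w)$ and $z=H+y(w)$. Taking expectations in~\eqref{eq:pieces} and in its version for $u'$ gives
\begin{equation}\label{eq:tangent}
G_w(y(w))=F(z),\qquad G_w'(y(w))=\sigma-\sigma\,\E\,u'\bigl(b+\sigma(X-z)\bigr).
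\end{equation}
By concavity, $u(x')\le u(x)+u'(x)(x'-x)$ for all $x,x'$. So $F(z')\le F(z)+G_w'(y(w))(z'-z)$ for all real $z'$. Therefore
\begin{equation}\label{eq:test}
G_w'(y(w))=0\quad\Longrightarrow\quad\OCE_u(\sigma X)=G_w(y(w)).
\end{equation}

The polynomial $\psi$ is nonzero because $b$ is a breakpoint, and $\psi(0)=0$ because $u$ is continuous. Thus $\deg\psi\ge1$. The map $\Theta$ sends the functional $f\mapsto f^{(i)}(0)$ to $\psi^{(i)}(-t)$, so its image contains all polynomials of degree at most $\deg\psi$. Fix rational $U_0,U_1\in V$ with $\Theta U_0=1$ and $\Theta U_1=t$.

\medskip\noindent\emph{Step 3: choosing $q$.}
Let $G=\Pi+\Theta(C+\delta)$ and $\Gamma(q)=G'(\ell)$. This is a polynomial in $q$. By Lemma~\ref{lem:real}(a) and~\eqref{eq:tangent},
\[
\Gamma(q)=\sigma-\sigma\,\E\,u'\bigl(b+\sigma(X-H-\ell)\bigr)\quad\text{under the lottery }\pi_q .
\]
For $q=1$ we have $r_0=0$, so $X-H-\ell\le-(1-\beta)/2$. For $q=0$ we have $X\ge(1-\kappa)/(1-\gamma)$, so $X-H-\ell\ge\gamma/2$. By~\eqref{eq:slopes}, $\Gamma(1)<0<\Gamma(0)$, and $\Gamma$ has a root in $(0,1)$. Take a compact interval $I\subseteq(0,1)$ with this root in its interior, and take $\varepsilon$ from Lemma~\ref{lem:real}(b). Fix a rational $q\in I$ so close to the root that
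\[
\zeta:=\Gamma(q)\,(\ell U_0-U_1)\quad\text{satisfies}\quad\|\zeta\|\le\varepsilon/2 .
\]
Now $G$ is a fixed rational polynomial of degree at most $D$.

\medskip\noindent\emph{Step 4: choosing $\Phi$ and $K$.}
Define
\[
\Phi(y)=C+\delta+\bigl(G(\ell)-G(y)+y\,G'(y)\bigr)U_0-G'(y)\,U_1 .
\]
Then $\Phi(\ell)=C+\delta+\zeta$, and
\begin{equation}\label{eq:flat}
\bigl(\Pi+\Theta\Phi(y)\bigr)(t)=G(\ell)+G(t)-G(y)-G'(y)(t-y).
\end{equation}
At $t=y$, the right-hand side has value $G(\ell)$ and derivative $0$, whatever $y$ is. Put $p=\varepsilon$ and $U=U_0$, and take $K$ from Lemma~\ref{lem:pred}.

\medskip\noindent\emph{Step 5: the reduction.}
Given a program, compute a $K$-fast Collatz system by Lemma~\ref{lem:collatz}, an automaton by Lemma~\ref{lem:pred}, and a lottery $\pi$ by Lemma~\ref{lem:real}(b). For the orbit word $w$, equations~\eqref{eq:real} and~\eqref{eq:pred} give
\[
\nu_\pi(w)=C+\delta+\zeta+\Phi(y(w))-\Phi(\ell)+S_\rho U_0=\Phi(y(w))+S_\rho U_0 .
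\]
By~\eqref{eq:flat}, $G_w'(y(w))=0$ and $G_w(y(w))=G(\ell)+S_\rho$. By~\eqref{eq:test},
\[
\OCE_u(\sigma X)=G(\ell)+S_\rho .
\]
Finally, replace each reward $r$ by $\sigma r-(1-\gamma)G(\ell)$, and let $R^*$ be the resulting set. The new return is $\sigma X-G(\ell)$, and its risk value is exactly $S_\rho$. Lemma~\ref{lem:collatz} gives the required sign.
\end{proof}

\section{The Complexity Landscape}
\label{sec:landscape}

\begin{table}[t]
\centering\small
\caption{Threshold problems for the discounted return with rational $\gamma$. Utilities are rational piecewise polynomial. ``undec.''\ refers to both threshold variants. Bold entries are new.}
\label{tab:results}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Risk measure & I.i.d., $\gamma<1/2$ & Markov chains & RPOMDPs\\
\midrule
Expected value (degenerate $u$) & $\mathsf P$ & $\mathsf P$ & strict undec.~\cite{MHC}\\
Polynomial $u$, e.g.\ $\MV_\lambda$ & $\mathsf P$ & $\mathsf P$, via~\cite{Sobel} & not treated here\\
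$\CVaR_\alpha$ & \textbf{undec.} & \textbf{undec.} & strict undec.~\cite{LRZK}; \textbf{undec.}\\
All other $u$, e.g.\ monotone $\MV_\lambda$ & \textbf{undec.} & \textbf{undec.} & \textbf{undec.}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix a rational piecewise polynomial utility $u$ and a rational $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $u$ is a polynomial or is degenerate, both threshold problems are decidable in polynomial time for Markov chains. In the degenerate case, $\OCE_u$ is the expected value.
\item[(b)] Otherwise, the strict problem is $\Sigma^0_1$-complete and the non-strict problem is $\Pi^0_1$-complete for Markov chains. Let $k\ge1$ satisfy $\gamma^k<1/2$. Hardness holds for the threshold $0$ and for chains that draw independently from one lottery, on a fixed finite set, at steps $0,k,2k,\dots$ and pay $0$ at all other steps. In particular, it holds for i.i.d.\ rewards if $\gamma<1/2$.
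\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A polynomial utility sees only finitely many moments, which solve linear systems. For hardness, apply Theorem~\ref{thm:sim} with the discount factor $\gamma^k$. The upper bounds in~(b) follow by truncating the return. Appendix~\ref{app:dich} has the full proof.
\end{proof}

\begin{remark}[The bound $1/2$]
The construction needs gaps in the support of the return, and for $\gamma\ge1/2$ an i.i.d.\ return has none. Indeed, suppose the rewards span a range of length $\Delta$. The convex hull $J$ of the support has length $\Delta/(1-\gamma)$. The intervals $r+\gamma J$ then have length at least $\Delta$, so they cover $J$, and the support is all of $J$. We do not know whether the i.i.d.\ problem is decidable for $\gamma\ge1/2$.
\end{remark}

\subsection{Robust and Partially Observable Models}

We use the models, values, and threshold problems of~\cite{LRZK}, with $(s,a)$-rectangular polytopic uncertainty. We need one result from that paper, its Proposition~1(b): under the expected value, mean-variance, CVaR, and entropic risk with rational parameters, the discounted value of an RPOMDP or an alternating-control partially observable stochastic game (ac-POSG) can be approximated to any given precision.

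\begin{corollary}\label{cor:robust}
Fix rationals $\alpha,\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] For discounted $\CVaR_\alpha$, the strict threshold problem is $\Sigma^0_1$-complete and the non-strict one is $\Pi^0_1$-complete, in each of the following models: MDPs, robust MDPs, POMDPs, RPOMDPs, and ac-POSGs.
\end{enumerate}
Now let $\gamma<1/2$, and let $u$ be as in Theorem~\ref{thm:sim}, for instance the utility of $\CVaR_\alpha$.
\begin{enumerate}
\item[(b)] Each discounted threshold problem for RPOMDPs or ac-POSGs under the four risk measures above reduces to the same variant of the threshold problem for $\OCE_u$ on lotteries, by a computable many-one reduction.
\item[(c)] No algorithm can, for every lottery, choose an $\OCE_u$-optimal option among the two options of receiving its return and receiving $0$. This holds even though either answer is allowed in case of a tie.
\end{enumerate}
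\end{corollary}

Part~(a) answers the question of~\cite{LRZK} on non-strict discounted CVaR. It also shows that full observation does not restore decidability. The proof is in Appendix~\ref{app:robust}.

\subsection{Evaluation at a Fixed Point}

When $1/\gamma$ is an integer, we can locate the source of undecidability precisely.

\begin{proposition}\label{prop:point}
Let $1/\gamma\ge2$ be an integer, let $u$ be a rational piecewise polynomial utility, and let $X$ be the return of a Markov chain. At every rational $\eta$, the concave function $\eta\mapsto\eta+\E\,u(X-\eta)$ and its one-sided derivatives take rational values that can be computed. In particular, it is decidable whether this function has a maximizer that is at most a given rational.
\end{proposition}

The proof is in Appendix~\ref{app:point}. For $\gamma=1/3$, for example, the $\alpha$-quantile of an i.i.d.\ return can be compared with any rational, while its $\CVaR_\alpha$ cannot.

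\section{Related Work}

The closest earlier result is Theorem~4 of~\cite{LRZK}, the undecidability of the strict threshold problem for discounted CVaR in POMDPs. It builds on the undecidability of probabilistic automata, as does~\cite{MHC}. Suilen and P\'erez~\cite{SP} show that the non-strict problem for the expected discounted reward is $\Pi^0_1$-complete in non-rectangular robust MDPs and polynomial-time in $(s,a)$-rectangular ones. All of these reductions need a decision maker. Kiefer~\cite{Kiefer} proves an undecidability result without one, for the total variation distance between the word distributions of two hidden Markov models.

For Markov chains, Sobel~\cite{Sobel} computes the moments of the discounted return. Bertrand et al.~\cite{BGRRV} compute the probability that the return equals a rational target and approximate its tail probabilities. They leave the exact computation of tail probabilities open, and our results do not settle it. Proposition~\ref{prop:point} uses the finite set of remainders available for integer $1/\gamma$, a standard device in this area~\cite{BHO,BGRRV}. Alipour-Vaezi et al.~\cite{AZK} show that exact quantile evaluation of a fixed policy over a finite horizon is $\mathsf{PP}$-hard under Turing reductions. CVaR in MDPs is studied in~\cite{BO,CTMP} for discounted rewards, in~\cite{KM} for reachability and mean payoff, and in~\cite{PB}, which gives Skolem-type hardness for undiscounted integer weights.

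Several ingredients of our proof are classical. Lemma~\ref{lem:collatz} is Conway's encoding~\cite{Conway} of register machines~\cite{Minsky}, with an extra prime that speeds up the orbit. Embedding signed weights into stochastic matrices goes back to Turakainen~\cite{Tur}. Self-similar functions are described by matrix products along the digits of their argument in~\cite{DL,CK}; Lemma~\ref{lem:real} goes in the opposite direction, from prescribed matrices to a distribution. Undecidable properties of self-affine \emph{sets} in the plane appear in~\cite{Dube,JK}. The law of an i.i.d.\ return is a self-similar \emph{measure} on the line, with a single contraction ratio.

\section{Conclusion}

Among the optimized certainty equivalents with rational piecewise polynomial utilities, only the expected value and those with polynomial utilities can be compared exactly with a threshold on discounted Markov chains. For all others, independent rewards already suffice to simulate arbitrary programs, and identically distributed ones suffice if $\gamma<1/2$. The undecidability of discounted CVaR in robust POMDPs is thus present before any decisions, uncertainty sets, or observations are added.

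We leave open the i.i.d.\ case for $\gamma\ge1/2$, exact evaluation of entropic risk, and the least number of rewards needed for undecidability. Our reward set is fixed but very large, since it contains a universal machine.

\appendix
\section*{Overview of the Appendix}

Appendix~\ref{app:sim} proves the three lemmas behind Theorem~\ref{thm:sim}: encoding (\ref{app:collatz}), realization (\ref{app:real}), and prediction (\ref{app:pred}). Appendix~\ref{app:landscape} proves the dichotomy (\ref{app:dich}), the corollary on robust models (\ref{app:robust}), and Proposition~\ref{prop:point} (\ref{app:point}).

\section{Proofs for Section~\ref{sec:sim}}
\label{app:sim}

\subsection{Proof of Lemma~\ref{lem:collatz}}
\label{app:collatz}

Fix a universal register machine~\cite{Minsky}. Each of its instructions either increments a register and jumps, or tests a register, decrements it if it is positive, and jumps according to the test. There are two halting labels. Started with the number of a program in its first register, the machine reaches the accepting label, reaches the rejecting label, or runs forever, as the program does.

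Assign distinct primes to the registers and the labels, and let $m$ be their product. The \emph{code} of a configuration is the prime of its label times the product of the register primes raised to the register contents.

For an integer $a\ge1$, define a rational $\varrho(a)$ as follows. Suppose that exactly one label prime divides $a$ and that this label is not halting. Then $\varrho(a)$ is the factor by which the instruction at this label changes the code, where a register counts as positive if its prime divides $a$. In all other cases, $\varrho(a)=1$. The number $\varrho(a)$ depends only on $a\bmod m$, and its denominator divides both $a$ and $m$. In particular, $\varrho(a)\ge1/m$.

Let $Q>(K+1)m$ be a prime, and let $a_0$ be the code of the initial configuration. Define
\[
g(n)=Q\,\varrho(a_0+n)\,(a_0+n)-a_0 .
\]
This is an integer, and $g(n)\ge(K+1)(a_0+n)-a_0\ge K+n$. On the residue class of $i$, the map $g$ has the required form, with the integer $g_i=Q\,m\,\varrho(a_0+i)\ge K$. Let $\chi(n)=1$ if the only label prime dividing $a_0+n$ is that of the accepting label, $\chi(n)=-1$ if it is that of the rejecting label, and $\chi(n)=0$ otherwise.

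By induction, $a_0+n_k$ is $Q^k$ times the code of the configuration after $k$ steps, where halting configurations repeat. Thus $\chi(n_k)$ is $0$ until the machine halts, and from then on it is constantly $1$ or constantly $-1$, according to the outcome. This determines the sign of $S_\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:real}}
\label{app:real}

\emph{Step 1: the slots.}
Since $2\gamma^L\le\kappa/2$ and $\omega\le\kappa/4$, all slots lie in $[1-\kappa,1+\kappa]$. Order the slots $(j,a)$ lexicographically and put the top slot last. Let $r$ lie in slot $(j',a')$, and let $z$ lie in a later slot $(j,a)$. Define
\[
s(r,j)=\begin{cases}j'L&\text{if }j'<j,\\(2N+a')L&\text{if }j'=j.\end{cases}
\]
Write $s=s(r,j)$. The two centres differ by $e_{j'}-e_j+e_{2N+a'}-e_{2N+a}$. This equals $\beta\gamma^s$ up to an error of at most $2\gamma^L\beta\gamma^s\le\frac\kappa2\beta\gamma^s$. The radii add an error of at most $2\omega\le\frac\kappa2\beta\gamma^s$. Hence
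\begin{equation}\label{eq:dist}
(1-\kappa)\beta\gamma^s\le z-r\le(1+\kappa)\beta\gamma^s .
\end{equation}
The top slot lies above all others, because $e_j>2\omega$. So the slots are disjoint and appear on the line in the stated order.

We have $0\le y(w)\le\ell/(1-\rho)\le1$, $0<H_{j'}<1$, and $\rho\le\omega$. Therefore both the wire $r_{j,d,j'}$ and the point $H_j+y(dw)=H_j+\ell d+\rho\,y(w)$ lie in slot $(j,2+2d)$. This proves the first sentence of the lemma. Distinct triples $(j,d,j')$ give distinct wires.

\medskip\noindent\emph{Step 2: the gaps.}
Write $X=r_0+W$ with $W=\sum_{t\ge1}\gamma^tr_t$, and let $s\ge0$. If $r_1=\dots=r_s=0$, then by~\eqref{eq:gap},
\[
W\le(1+\kappa)\frac{\gamma^{s+1}}{1-\gamma}<(1-\kappa)\beta\gamma^s .
\]
Otherwise, $W\ge(1-\kappa)\gamma^s>(1+\kappa)\beta\gamma^s$. So for $r$ and $z$ as in~\eqref{eq:dist}, we have $r+W\le z$ if and only if $r_1=\dots=r_s=0$.

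\medskip\noindent\emph{Step 3: a recursion.}
Let $\pi$ be any lottery on $R$, and let $q=\pi(0)$. Define
\[
\nu_j(w)[f]=\E\bigl[f(X-H_j);\ X\le H_j+y(w)\bigr],
\]
so that $\nu_\pi=\nu_1$. Fix $j$, $d$, and $w$, and let $z=H_j+y(dw)$. We split the event $X\le z$ according to $r_0$. In each case, $X'$ denotes a tail of the discounted sum, which has the law of $X$ and is independent of the earlier rewards.
\begin{itemize}
\item \emph{$r_0=0$.} Then $X=\gamma X'<1-\kappa\le z$, by Step 2 with $s=0$.
\item \emph{$r_0$ lies in a slot above that of $z$.} Then $X>z$.
\item \emph{$r_0=r$ lies in a slot below that of $z$.} Let $s=s(r,j)$. By Step 2, $X\le z$ exactly when the next $s$ rewards vanish, and then $X=r+\gamma^{s+1}X'$.
\item \emph{$r_0=r_{j,d,j'}$.} Then $X\le z$ means $W\le\rho\,(H_{j'}+y(w))$. The right-hand side is at most $(1+\kappa)\gamma^h$, which is less than $(1-\kappa)\gamma^{h-1}$ by~\eqref{eq:gap}. So $r_1,\dots,r_{h-1}$ must vanish. In that case $W=\rho X'$, the condition becomes $X'\le H_{j'}+y(w)$, and $X-H_j=\ell d+\rho\,(X'-H_{j'})$.
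\end{itemize}
Adding the cases gives
\begin{equation}\label{eq:rec}
\nu_j(dw)=C_{j,d}+q^{h-1}\sum_{j'}\pi(r_{j,d,j'})\;T_d\,\nu_{j'}(w),
\end{equation}
where
\begin{equation}\label{eq:C}
C_{j,d}[f]=q\,\E f(\gamma X-H_j)+\sum_{r}\pi(r)\,q^{s(r,j)}\;\E f\bigl(r+\gamma^{s(r,j)+1}X-H_j\bigr).
\end{equation}
The sum in~\eqref{eq:C} ranges over the rewards in the slots below $(j,2+2d)$. It does not depend on $w$.

\medskip\noindent\emph{Step 4: the base lottery.}
Write $C^\circ_{j,d}$ for the value of~\eqref{eq:C} at $\pi=\pi_q$. By~\eqref{eq:moments}, its coordinates are rational polynomials in $q$. The wires have probability $0$ under $\pi_q$, so $C^\circ_{j,1}-C^\circ_{j,0}$ consists of the terms from slot $(j,3)$ alone. In these terms, the probabilities, the exponent $(2N+3)L$, and the differences $r-H_j$ do not depend on $j$. We can therefore define
\[
\delta=C^\circ_{j,1}-C^\circ_{j,0}\quad\text{for all }j,\qquad C=C^\circ_{1,0}.
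\]
By~\eqref{eq:rec}, $\nu_{\pi_q}(100\cdots)=C^\circ_{1,1}=C+\delta$. This proves~(a).

\medskip\noindent\emph{Step 5: the wire probabilities.}
Let $\Aut=(M_0,M_1,\xi)$ be $(p,\varepsilon)$-small. Identify the indices $j\in\{1,\dots,2N\}$ with the pairs $(i,\varsigma)\in\{1,\dots,N\}\times\{+1,-1\}$, so that $j=1$ is $(1,+1)$. Put
\[
P_d\bigl((i,\varsigma),(i',\varsigma')\bigr)=\frac p{2N}+\frac{\varsigma\varsigma'}2M_d(i,i'),\qquad\hat\xi_{(i,\varsigma)}=\varsigma\,\xi_i .
\]
The entries of $P_d$ lie in $[0,\varepsilon]$, and every row sums to $p$. Also $(P_d\hat\xi)_{(i,\varsigma)}=\varsigma\,(M_d\xi)_i$, and the same holds for any vector in place of $\xi$. By induction, for every word $v$ of length $n$,
\begin{equation}\label{eq:signed}
\bigl(P_{v_0}\cdots P_{v_{n-1}}\hat\xi\bigr)_1=\Aut(v).
\end{equation}
Set $\pi(0)=q$ and $\pi(r_{j,d,j'})=q^{1-h}P_d(j,j')$.

\medskip\noindent\emph{Step 6: the free probabilities.}
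Let $\tilde C_{j,d}$ be the expression~\eqref{eq:C} in which the expectations are taken under $\pi_q$, while the factors $\pi(r)$ are kept. It is affine in the unknown probabilities of the free rewards. We impose the linear equations
\begin{align}
\tilde C_{j,d}&=C^\circ_{j,d}+d\,\hat\xi_j-\sum_{j'}P_d(j,j')\,T_d\,C^\circ_{j',0}&&\text{for all }j,d,\label{eq:sys1}\\
\sum_{r\ne0}\pi(r)\,r^i&=\sum_{r\ne0}\pi_q(r)\,r^i&&\text{for }0\le i\le D.\label{eq:sys2}
\end{align}
Match the $D+1$ equations for $\tilde C_{j,d}$ with the $D+1$ unknowns in slot $(j,1+2d)$, and match~\eqref{eq:sys2} with the unknowns in the top slot. Since $\tilde C_{j,d}$ involves no later slot, the system is square and block triangular.

The last diagonal block is a Vandermonde matrix. Every other diagonal block sends weights $(c_r)$ on the $D+1$ rewards of a slot to the functional
\[
f\mapsto q^s\sum_rc_r\,(Bf)(r),\qquad\text{where }(Bf)(x)=\E f(x+\gamma^{s+1}X-H_j).
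\]
The map $B$ preserves degrees and leading coefficients, so it is a bijection on the polynomials of degree at most $D$. If the functional is zero, then $\sum_rc_r\,f(r)=0$ for all such polynomials $f$, and hence $c=0$. So all diagonal blocks are invertible for $q>0$.

The matrix of the system depends only on $q$, and continuously so. Its inverse is therefore bounded on $I$. If all $P_d$ and $\hat\xi$ are replaced by $0$, the solution is $\pi_q$, whose free probabilities are bounded away from $0$ on $I$. The actual $P_d$ and $\hat\xi$ change the constant terms of the system by $O(\varepsilon)$, uniformly in $q\in I$ and in $\Aut$. For small enough $\varepsilon$, the solution is thus positive. It is rational and computable.

By~\eqref{eq:sys2}, $\pi$ has total mass $1$ and the same first $D$ moments as $\pi_q$. By~\eqref{eq:moments}, the two returns have the same first $D$ moments, so $C_{j,d}=\tilde C_{j,d}$.

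\medskip\noindent\emph{Step 7: unrolling.}
Put $\mu_j(w)=\nu_j(w)-C^\circ_{j,0}$. Substituting~\eqref{eq:sys1} into~\eqref{eq:rec} gives
\[
\mu_j(dw)=d\,(\delta+\hat\xi_j)+\sum_{j'}P_d(j,j')\;T_d\,\mu_{j'}(w).
\]
Apply this identity $n$ times, starting from $j=1$. The functionals $\mu_j(w)$ and the maps $T_v$ are uniformly bounded, and the rows of a product of $n$ matrices $P_d$ sum to $p^n$. So the remainder tends to $0$. By~\eqref{eq:signed}, the limit is~\eqref{eq:real}. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}
\label{app:pred}

\emph{Step 1: the output we want.}
For a word $v$ of length $n$, let $v^+=v\,1\,0^{g(n)-n-1}$, a word of length $g(n)$. Define $\Aut(v)\in V$ by
\begin{equation}\label{eq:want}
T_v\,\Aut(v)=\Phi\bigl(y(v^+1)\bigr)-\Phi\bigl(y(v1)\bigr)-p^{g(n)}\,T_{v^+}\delta+\chi(n)\,\rho^{g(n)}\,U+\ind_{n=0}\,\zeta .
\end{equation}
Let $w$ be the orbit word, and let $v^{(k)}=w_{<n_k}$. Then $v^{(0)}$ is empty and $(v^{(k)})^+=v^{(k+1)}$. Sum~\eqref{eq:want} over $v=v^{(0)},v^{(1)},\dots$.
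\begin{itemize}
\item The $\Phi$-terms telescope to $\Phi(y(w))-\Phi(\ell)$, because $y(v^{(0)}1)=\ell$ and $y(v^{(k)}1)\to y(w)$.
\item The $\delta$-terms cancel all terms of the absolutely convergent series $\sum_kp^{n_k}T_{v^{(k)}}\delta$ except the first, which is $\delta$.
\item The remaining terms add up to $S_\rho U+\zeta$.
\end{itemize}
This proves~\eqref{eq:pred}. It remains to produce this output with a small automaton.

\medskip\noindent\emph{Step 2: expansion into monomials.}
Write $Y=y(v)$, $A=\rho^n$, $B=\rho^{g(n)}$, and $P=p^{g(n)}$. Then
\[
y(v1)=Y+\ell A,\qquad y(v^+1)=Y+\ell A+\ell B,\qquad(T_{v^+}\delta)[f]=\delta[f(Y+\ell A+Bx)].
\]
Leave out the term $\zeta$, and fix the residue $i$ of $n$ modulo $m$. Each coordinate of the right-hand side of~\eqref{eq:want} is then a polynomial in $Y,A,B,P$, and \emph{each of its monomials is divisible by $B$ or by $P$}. Its degree is at most $D$ in each of $Y,A,B$ and at most $1$ in $P$. Moreover, $(T_v^{-1}\nu)[f]=\nu[f((x-Y)/A)]$. Consequently, $\Aut(v)-\ind_{n=0}\zeta$ is a sum of terms
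\begin{equation}\label{eq:term}
\ind_{n\equiv i\ (\mathrm{mod}\ m)}\;\,y(v)^a\;\phi^{\,n}\;\theta^{\,g(n)}\;\vartheta ,
\end{equation}
where
\[
0\le a\le2D,\qquad\phi\in\{\rho^{-D},\dots,\rho^{D}\},\qquad\theta=\rho^{c}p^{c'}\ \text{ with }0\le c\le D,\ c'\in\{0,1\},\ c+c'\ge1,
\]
and $\vartheta\in V$ is rational. In particular, $\theta<1$. There are at most $2m(D+1)(2D+1)^2$ terms. The coefficient $\vartheta$ depends on the Collatz system only through $\chi(i)\in\{-1,0,1\}$, so it is bounded independently of the system and of $K$.

\medskip\noindent\emph{Step 3: an automaton for one term.}
Consider the row vector $\bigl(y(v)^j\rho^{(a-j)n}\bigr)_{0\le j\le a}$. For the empty word it is $(1,0,\dots,0)$, and its last entry is $y(v)^a$. Since $y(vd)=y(v)+\ell d\rho^n$, the binomial theorem shows that appending a letter $d$ multiplies this vector by a rational matrix that depends only on $a,d,\ell,\rho$. This gives an automaton for $y(v)^a$ with $a+1$ states.

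The other scalar factors of~\eqref{eq:term} come from a cycle with states $0,\dots,m-1$, which starts in $0$ and ignores the letters. Let $\tau>0$ be rational. Give each edge $j\to j+1$ with $j<m-1$ the weight $\tau$, and give the edge $m-1\to0$ the weight $\tau^{1-m}\phi^m\theta^{g_i}$. State $i$ has the final weight $\tau^{-i}\phi^i\theta^{g(i)}$, and all other states have the final weight $0$. The output is $0$ unless the length is $n=mt+i$, in which case it is
\[
\bigl(\phi^m\theta^{g_i}\bigr)^t\,\tau^i\cdot\tau^{-i}\phi^i\theta^{g(i)}=\phi^{\,n}\theta^{\,g(n)} .
\]
The tensor product of the two automata, with its final weights multiplied by $\vartheta$, computes~\eqref{eq:term}. It has at most $(2D+1)m$ states.

\medskip\noindent\emph{Step 4: assembling the terms.}
Take the disjoint union of these automata and add a new initial state without incoming transitions. It copies the outgoing transitions of all the old initial states. Its final weight is $\zeta$ plus the sum of their final weights. The resulting automaton computes $\Aut(v)$. After adding isolated states if necessary, it has
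\[
N=1+2m^2(D+1)(2D+1)^3
\]
states, a number that depends only on $m$ and $D$.

First choose $\tau$ so small that all transition weights containing the factor $\tau$ of an edge $j\to j+1$ are at most $p/N$ in absolute value. Every other transition weight, and every final weight apart from the summand $\zeta$, is bounded by a constant times $\max\theta^K$, because $g_i\ge K$ and $g(i)\ge K$. The constant does not depend on the Collatz system, and $\theta$ ranges over finitely many numbers less than $1$. Hence the automaton is $(p,\varepsilon)$-small once $K$ is large enough. All of its weights are computable from the Collatz system. \qed

\section{Proofs for Section~\ref{sec:landscape}}
\label{app:landscape}

For a Markov chain, put $M=\max|r|/(1-\gamma)$, so that the return from every state lies in $[-M,M]$. Write $J(\eta)=\eta+\E\,u(X-\eta)$. The function $\varphi(x)=u(x)-x$ is concave and has its maximum $0$ at $x=0$, and $J(\eta)=\E X+\E\,\varphi(X-\eta)$. So $J\le\E X$, and $J$ attains its maximum on $[-M,M]$.

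\subsection{Proof of Theorem~\ref{thm:dich}}
\label{app:dich}

\emph{Part (a).} If $u$ is degenerate, then $J(M)=\E X$ or $J(-M)=\E X$. Thus $\OCE_u(X)=\E X$, which is the solution of a linear system.

Let $u$ be a polynomial of degree $D$. Let $\mu_i(s)$ be the $i$-th moment of the return from state $s$, and let $P$ be the transition matrix. Then $\mu_0=1$ and
\[
\mu_i(s)=\sum_{s'}P(s,s')\sum_{j\le i}\binom ij\,r(s,s')^{i-j}\,\gamma^j\,\mu_j(s').
\]
The matrix $\mathrm{Id}-\gamma^iP$ is invertible for $i\ge1$. As $D$ is fixed, we obtain $\mu_1,\dots,\mu_D$ in polynomial time. These give the rational coefficients of the polynomial $J$. Whether $J-c$ takes a positive value, or a nonnegative one, is decided in polynomial time by Sturm sequences.

\medskip\noindent\emph{Part (b), upper bounds.} The return truncated after $n$ steps has a computable, finitely supported law. It lies in $[-M,M]$ and is within $\gamma^nM$ of $X$. On $[-2M,2M]$, the function $u$ has a computable Lipschitz constant. So truncation approximates $J$ uniformly on $[-M,M]$ with a known error, and a grid search approximates its maximum to any precision. It follows that both $\OCE_u(X)>c$ and $\OCE_u(X)<c$ are recursively enumerable.

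\medskip\noindent\emph{Part (b), lower bounds.} Apply Theorem~\ref{thm:sim} with the discount factor $\gamma^k$. Pay the resulting lottery at the steps divisible by $k$, using a Markov chain that counts steps modulo $k$. Its $\gamma$-discounted return has the law of the $\gamma^k$-discounted return of the lottery. Thus $\OCE_u(X)>0$ if and only if the program accepts, and $\OCE_u(X)\ge0$ if and only if the program does not reject. These problems about programs are $\Sigma^0_1$-complete and $\Pi^0_1$-complete, respectively. \qed

\subsection{Proof of Corollary~\ref{cor:robust}}
\label{app:robust}

\emph{Part (a).} A Markov chain is an MDP, a robust MDP, a POMDP, and an RPOMDP in which nobody has a choice. To view it as an ac-POSG, add the parity of the step to the state, and give the even and odd states to the two players, each with a single action. The reward sequence is unchanged. The utility of $\CVaR_\alpha$ has a breakpoint and is not degenerate, so Theorem~\ref{thm:dich}(b) gives hardness. Membership follows from the approximation result of~\cite{LRZK} quoted in Section~\ref{sec:landscape}.

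\medskip\noindent\emph{Part (b).} Given an instance with value $v$ and threshold $c$, consider the following program. For $n=1,2,\dots$, it computes a rational $v_n$ with $|v_n-v|\le2^{-n}$. It accepts if $v_n-c>2^{-n}$ and rejects if $v_n-c<-2^{-n}$. This program accepts if $v>c$, rejects if $v<c$, and runs forever if $v=c$. Theorem~\ref{thm:sim} turns it into a lottery whose risk value has the sign of $v-c$.

\medskip\noindent\emph{Part (c).} Compose such an algorithm with the map of Theorem~\ref{thm:sim}. The result is a total computable function that answers ``lottery'' on all accepting programs and ``zero'' on all rejecting programs. This is impossible, since these two sets of programs are recursively inseparable. \qed

\subsection{Proof of Proposition~\ref{prop:point}}
\label{app:point}

For a state $s$ and a rational $t$, let $\mu_i(s,t)=\E_s[X^i;\,X>t]$. If $t>M$, this is $0$. If $t<-M$, it is an ordinary moment, computed as in Appendix~\ref{app:dich}. A transition with reward $r$ changes the threshold $t$ into the remainder $(t-r)/\gamma$. Since $1/\gamma$ is an integer, all successive remainders share a common denominator, and only finitely many of them lie in $[-M,M]$.

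After $n$ steps, the remainder equals $X_n-\gamma^{-n}(X-t)$, where $X_n\in[-M,M]$ is the return from step $n$ on. So $X>t$ if and only if some remainder is less than $-M$, and this cannot happen once a remainder exceeds $M$. Hence $\mu_0(s,t)$ is a reachability probability in a finite Markov chain on pairs of states and remainders. It is rational and computable.

For $i\ge1$, conditioning on the first transition and expanding $(r+\gamma X_1)^i$ gives a finite linear system for $\mu_i$ in terms of $\mu_0,\dots,\mu_{i-1}$. The matrix that multiplies $\mu_i$ on the right-hand side has norm at most $\gamma^i<1$, so the solution is unique and rational. Negating the rewards gives $\E[X^i;\,X<t]$ in the same way.

For rational $\eta$, the value $J(\eta)$ and the one-sided derivatives of $J$ at $\eta$ are rational linear combinations of ordinary moments and of these partial moments, taken at $\eta$ plus the breakpoints of $u$. Finally, $J$ is concave and attains its maximum, so it has a maximizer in $(-\infty,\eta]$ if and only if its right derivative at $\eta$ is at most $0$. \qed

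\end{document}
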